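\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Tsa}{\mathrm{D}_{\mathrm{Tsa},\alpha}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{On Estimating Quantum Distinguishability Measures\\ with Limited Communication}
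\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold classical descriptions of quantum states of rank at most $r$, share randomness, and want to know how distinguishable their states are. We show that for constant $\alpha\in(0,1)$ and constant error, the quantum $\alpha$-Tsallis relative entropy can be estimated with $O(1)$ bits of communication, and that this property singles out the Tsallis family. Every measure that obeys data processing and is continuous uniformly in the dimension is either a function of the Tsallis relative entropies, in which case $O(1)$ bits suffice at every constant error, or requires $\Omega(r^{1/4})$ bits at some constant error.

For the trace distance and the Uhlmann fidelity at additive error $1/\log^2 r$, we determine the cost up to polylogarithmic factors. It is $\widetilde\Theta(r^2)$ for one-way protocols, even with quantum messages and entanglement, and $\widetilde\Theta(r)$ for interactive classical protocols, whereas $\poly(\log r)$ qubits suffice interactively. As an application, approximating the trace norm of a $d\times d$ matrix within a factor $K$ in one pass over a turnstile stream requires $\widetilde\Omega(d^2/K^4)$ bits, matching the known upper bound up to polylogarithmic factors.
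\end{abstract}

\tableofcontents

\section{Introduction}

A classical divergence usually has many quantum extensions, and it is natural to ask which of them are the easiest to estimate. Bao, Gao, and Wang \cite{BGW25} took up this question for the quantum $\alpha$-Tsallis relative entropy \cite{Pet86,Abe03}
\[
\Tsa(\rho\,\|\,\sigma)=\frac{1-\tr(\rho^\alpha\sigma^{1-\alpha})}{1-\alpha},\qquad 0<\alpha<1,
\]
which for $\alpha=1/2$ is twice the squared Hellinger distance. They compared it with the trace distance $\dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$ and the Uhlmann fidelity $\F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$. These measures have turned out to behave alike. Each is $\mathsf{QSZK}$-hard to estimate in general and gives a $\mathsf{BQP}$-complete problem at low rank (see \cite{BGW25}). The squared Hellinger distance, the trace distance, and the fidelity all have sample complexity $\widetilde\Theta(r^2/\eps^2)$ at rank $r$ (see \cite{Wan26} and the references there).

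In this paper, we consider the \emph{communication} needed when $\rho$ and $\sigma$ are in different places, as in cross-platform verification \cite{EVB20,ALL22}. Alice has a full classical description of $\rho$, Bob has one of $\sigma$, and they share randomness. A lower bound in this model also binds parties who have only copies of their states, however many.

Here the measures separate sharply, as Table~\ref{tab:cmp} shows. Moreover, among uniformly continuous measures that obey data processing, the Tsallis relative entropies account for everything that can be estimated with little classical communication.

\begin{table}[!htp]
\centering
\caption{The cost of estimation at rank $r$ and additive error $1/\log^2 r$. A tilde hides $\poly(\log r)$.}
\label{tab:cmp}
\medskip
\begin{tabular}{lcc}
\toprule
 & $\alpha$-Tsallis relative entropy & Trace distance, fidelity\\
\midrule
Samples (see \cite{Wan26}) & $\widetilde\Theta(r^2)$ for $\alpha=1/2$ & $\widetilde\Theta(r^2)$\\
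\midrule
One-way, bits or qubits & $\widetilde O(1)$ & $\widetilde\Theta(r^2)$\\
Interactive, bits & $\widetilde O(1)$ & $\widetilde\Theta(r)$\\
Interactive, qubits & $\widetilde O(1)$ & $\widetilde O(1)$\\
 & Theorem~\ref{thm:tsallis} & Theorem~\ref{thm:main-td}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}

Let $\D$ be a real-valued function on pairs of states of any finite dimension. We call it a \emph{regular measure} if it has two properties.
\begin{itemize}
\item (Data processing) $\D(\mathcal E(\rho),\mathcal E(\sigma))\le\D(\rho,\sigma)$ for every quantum channel $\mathcal E$.
\item (Uniform continuity) For every $\eps>0$ there is a $\gamma>0$, independent of the dimension, such that moving each argument by at most $\gamma$ in trace norm changes $\D$ by at most $\eps$.
\end{itemize}
The measures $\dtr$, $1-\F$, and $\Tsa$ are regular. For the last two, continuity follows from H\"older's inequality and $\norm{\rho^\alpha-\rho'^\alpha}_{1/\alpha}\le\norm{\rho-\rho'}_1^\alpha$ \cite{And88}. The \emph{Tsallis profile} of $(\rho,\sigma)$ is the function $\alpha\mapsto\Tsa(\rho\,\|\,\sigma)$ on $(0,1)$.

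Our first result classifies the regular measures.

\begin{theorem}[Dichotomy]\label{thm:main-dich}
Let $\D$ be a regular measure.
\begin{enumerate}
\item If $\D(\rho,\sigma)$ depends only on the Tsallis profile, then for every $\eps>0$ a simultaneous protocol estimates $\D$ to within additive error $\eps$ with a number of bits that depends only on $\D$ and $\eps$.
\item Otherwise, there is an $\eps>0$ such that every interactive classical protocol that estimates $\D$ to within additive error $\eps$ on states of rank at most $r$ uses $\Omega(r^{1/4})$ bits, even in dimension $O(r)$. The implied constants depend on $\D$.
\end{enumerate}
\end{theorem}

For $\Tsa$ itself with constant $\alpha$, the cost is $O(\eps^{-1/\min\{\alpha,1-\alpha\}})$ bits (Theorem~\ref{thm:tsallis}). Every pair of states has the same profile as some pair of probability distributions. Hence a classical divergence has \emph{at most one} regular quantum extension that can be estimated with $r^{o(1)}$ bits at every constant error.

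Our second result concerns the two most widely used measures.

\begin{theorem}[Trace distance and fidelity]\label{thm:main-td}
There are absolute constants $C,\eps_0,r_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $r\ge r_0$. Consider estimating $\dtr$ or $\F$ to within additive error $\eps$ on states of rank at most $r$, in any dimension $d\ge2r$.
\begin{itemize}
\item One-way protocols need $\Omega(r^{2-C\sqrt\eps}/\log^2r)$ qubits, even with entanglement. A simultaneous protocol with $r^2\poly(\log r,1/\eps)$ bits exists.
\item Interactive classical protocols need $\Omega(r^{1-C\sqrt\eps}/\log r)$ bits. One with $r\poly(\log r,1/\eps)$ bits exists.
\item An interactive quantum protocol with $\poly(\log r,1/\eps)$ qubits exists.
\end{itemize}
\end{theorem}

For $\eps\le1/\log^2r$, the lower bounds are $\Omega(r^2/\log^2r)$ and $\Omega(r/\log r)$. Thus, at this precision and without interaction, nothing is much better than sending the whole density matrix.

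Our third result shows that even crude multiplicative estimates are expensive. A \emph{factor-$K$ approximation} of $x$ is a number in $[x,Kx]$.

\begin{theorem}[Multiplicative approximation]\label{thm:main-mult}
For $d$ sufficiently large and every $K\ge1$, a factor-$K$ approximation of the trace distance between arbitrary $d$-dimensional states requires
\begin{itemize}
\item $\Omega(d^2/(K^4\log^{16}d))$ qubits in a one-way protocol, even with entanglement, and
\item $\Omega(d/(K^2\log^8d))$ bits in an interactive classical protocol.
\end{itemize}
\end{theorem}

The first bound carries over to the space needed to approximate the trace norm in a data stream (Corollary~\ref{cor:stream}). It matches the $\widetilde O(d^2/K^4)$ algorithm of Li and Woodruff \cite{LW17} up to polylogarithmic factors.

\subsection{Techniques}

The Tsallis relative entropy depends on the eigenvectors of $\rho$ and $\sigma$ only through their squared overlaps. After a truncation it is an inner product of one vector known to Alice and one known to Bob, and inner products have short sketches.

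For the converse, we show that a cheap classical protocol cannot tell a pair of states from its classical Nussbaum--Szko{\l}a pair \cite{NS09}, once both are blown up and slightly perturbed. We take a direct sum of $n$ copies of the pair, hide it by a Gaussian map, and replace the summands one at a time by commuting ones. Birkhoff's theorem lets each replacement preserve the squared overlaps on average. This cancels the leading term of a Hermite expansion, so a $c$-bit protocol notices one replacement with advantage only $O(c^4/n^2)$.

For the trace distance and the fidelity, we give Alice matrices $A_1,\dots,A_j\in\SU(m)$, give Bob $B_1,\dots,B_j\in\SU(m)$, and ask whether $A_1B_1\cdots A_jB_j$ is close to $I$ or to $-I$. The interactive bound comes from hypercontractivity. The quadratic one-way bound rests on two facts. First, a Haar-random $Z$ has small normalized trace except with probability $e^{-\Omega(m^2)}$, which a short message cannot overcome. Second, small trace alone forces $\abs{\chi(Z)}\le\chi(I)^{1-\delta}$ for all the irreducible characters $\chi$ that we need. We prove this by writing a normalized character as an expected product of principal minors.

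For Theorem~\ref{thm:main-mult}, periodic Jacobi matrices turn the sign of the product into a small change of spectrum. We chain many such changes.

\subsection{Related work}

Nearly quadratic sample lower bounds for spectral functionals and distances were proved in \cite{FOW26,Wan26}, and an optimal trace distance estimator was given in \cite{CGW26}. Those lower bounds exploit ignorance of the spectrum of one state, which in our model Alice knows. Our replacement arguments share their use of moment matching. Distributed estimation of overlaps and of Petz-type divergences was studied in \cite{ALL22,CXY25}, where the resource counted is copies or queries.

Andoni, Krauthgamer, and Razenshteyn \cite{AKR15} characterized the norms that have constant-size sketches, and deduced an $\widetilde\Omega(\sqrt d)$ sketching bound for constant-factor approximation of the trace norm. Theorem~\ref{thm:main-dich} is a classification in the same spirit. Li and Woodruff \cite{LW16} proved a $d^{1-g(\eps)}$-bit streaming bound for factor $1+\eps$, where $g(\eps)\to0$ as $\eps\to0$. These are the strongest earlier bit lower bounds for the trace norm that we know of. Real-valued linear sketches \cite{LNW14} form a different model.

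Interleaved products over finite groups were studied by Gowers and Viola \cite{GV15}. The closest work to Section~\ref{sec:lb} is that of Arunachalam, Girish, and Lifshitz \cite{AGL23}, who proved an $\Omega(\sqrt m)$ classical bound for $j=2$ over $\SU(m)$, following the separations of \cite{Raz99,KR11}. Our interactive bound extends their approach to all $j$, and the Gaussian coupling in Proposition~\ref{prop:hyper} is an idea of Ellis, Kindler, Lifshitz, and Minzer \cite{EKLM24}. Character bounds of the form $\chi(I)^{1-\delta}$ for unitaries with spread-out spectrum appear in \cite{AGL24}; we give a direct proof of the quantitative version we need. Lemma~\ref{lem:jacobi} is a classical inverse eigenvalue construction (cf.\ \cite{Fer80}).

\subsection{Discussion}

We count only communication and make no claim about local running time. Several questions remain open.
\begin{itemize}
\item What is the best exponent in the second case of Theorem~\ref{thm:main-dich}?
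\item For constant $\eps$, the bounds of Theorem~\ref{thm:main-td} differ by a factor $r^{O(\sqrt\eps)}$. How do the true exponents depend on $\eps$?
\item The dichotomy does not cover measures that fail uniform continuity, such as the von Neumann relative entropy. Does it extend to them on well-conditioned states?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural. We write $\norm{\cdot}_p$ for Schatten norms, $\norm{\cdot}$ for the operator norm, and $\norm{\cdot}_{L^q}$ for norms of random variables. The letter $C$ denotes a large absolute constant that may change from line to line. A \emph{Gaussian matrix} has independent standard complex Gaussian entries. Probability distributions are identified with diagonal states.

\subsection{Communication model}

All protocols may use shared randomness and must succeed with probability at least $2/3$ on every input. The cost is the worst-case number of bits or qubits sent. All maps are measurable.

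In a \emph{simultaneous} protocol, each party sends one classical message to a referee. In a \emph{one-way} protocol, Alice sends one quantum message to Bob, and they may share any finite-dimensional entangled state. In an \emph{interactive} protocol, the number of rounds is unlimited. The \emph{advantage} of a protocol between two input distributions is the absolute difference of its acceptance probabilities.

When bounding an advantage we may fix the randomness. A $c$-bit classical protocol whose last bit is its answer then partitions the inputs into at most $2^c$ rectangles $R$. We write their indicator functions as $f_R(x)g_R(y)$. The next lemma is the standard way to exploit moment bounds.

\begin{lemma}\label{lem:rect}
Put a probability measure on each party's inputs, and let $q\ge2$. Let $\Pi,\Pi'$ be orthogonal projections onto subspaces of the two $L^2$ spaces on which $\norm{h}_{L^q}\le\Lambda\norm{h}_{L^2}$. Then
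\[
\sum_R\norm{\Pi f_R}_{L^2}\norm{\Pi'g_R}_{L^2}\le\Lambda^22^{c/q}.
\]
In particular, $\sum_R\norm{f_R}_{L^2}\norm{g_R}_{L^2}\le2^{c/2}$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\norm{\Pi f_R}_{L^2}\le\Lambda(\E f_R)^{1-1/q}$, and likewise for $g_R$. The numbers $\E f_R\cdot\E g_R$ sum to $1$, so by concavity their $(1-1/q)$-th powers sum to at most $2^{c/q}$.
\end{proof}

\subsection{Nussbaum--Szko{\l}a distributions}

Write $\rho=\sum_ap_a\proj{u_a}$ and $\sigma=\sum_bq_b\proj{v_b}$ in complete eigenbases, and let $V_{ab}=\langle u_a|v_b\rangle$. The \emph{Nussbaum--Szko{\l}a distributions} \cite{NS09} are
\[
P(a,b)=p_a\abs{V_{ab}}^2,\qquad Q(a,b)=q_b\abs{V_{ab}}^2 .
\]
By data processing, a regular measure is unchanged by any channel that can be reversed on the given pair. Examples are applying an isometry, appending a fixed state, and merging classical outcomes with equal likelihood ratio.

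\begin{lemma}\label{lem:ns}
A regular measure $\D$ depends only on the Tsallis profile if and only if $\D(\rho,\sigma)=\D(P,Q)$ for all $\rho,\sigma$.
\end{lemma}

\begin{proof}
We have $\tr(\rho^\alpha\sigma^{1-\alpha})=\sum P^\alpha Q^{1-\alpha}=\sum_{0<x<\infty}x^\alpha\,Q[P/Q=x]$. So $(\rho,\sigma)$ and $(P,Q)$ have the same profile, which gives one direction. The functions $\alpha\mapsto x^\alpha$ are linearly independent. Hence the profile determines the $P$- and $Q$-mass of every likelihood ratio in $(0,\infty)$, and by normalization also of the ratios $0$ and $\infty$. It therefore determines $\D(P,Q)$.
\end{proof}

\subsection{Probabilistic toolkit}

\begin{lemma}[Inner product sketch, \cite{KNR99,Cha02}]\label{lem:ip}
Let Alice and Bob hold vectors $\xi,\zeta$ of norm at most $1$ in a separable real Hilbert space. A simultaneous protocol with $O(\eps^{-2}\log(1/\delta))$ bits estimates $\langle\xi,\zeta\rangle$ to within $\eps$ with probability at least $1-\delta$.
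\end{lemma}

Indeed, after padding $\xi,\zeta$ to unit length in separate coordinates, the signs of a shared Gaussian functional differ with probability $\arccos\langle\xi,\zeta\rangle/\pi$.

\begin{lemma}[Gaussian compression]\label{lem:compress}
Let $\rho,\sigma$ be supported on a subspace of dimension $n$, let $0<\gamma<1$, and let $\Gamma$ be a Gaussian matrix with $M\ge Cn/\gamma^2$ rows. With probability at least $0.99$, there is an isometry $W$ from the subspace into $\C^M$ such that
\[
\Bigl\lVert\frac{\Gamma\tau\Gamma^\dagger}{\tr(\Gamma\tau\Gamma^\dagger)}-W\tau W^\dagger\Bigr\rVert_1\le\gamma\qquad\text{for }\tau\in\{\rho,\sigma\}.
\]
\end{lemma}

\begin{proof}
With this probability, the singular values of $\Gamma/\sqrt M$ on the subspace are $1\pm O(\sqrt{n/M})$ \cite[Section 4.6]{Ver18}. Take $W$ from the polar decomposition.
\end{proof}

\begin{lemma}[Gaussian hypercontractivity, {\cite[Chapter 5]{Jan97}}]\label{lem:gauss}
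A polynomial $h$ of degree at most $k$ in Gaussian variables satisfies $\norm h_{L^q}\le q^{k/2}\norm h_{L^2}$ for $q\ge2$.
\end{lemma}

\begin{lemma}[Concentration, {\cite[Theorem 5.17]{Mec19}}]\label{lem:conc}
Let $U$ be Haar-random in $\SU(m)$ with $m\ge4$. If a real function $f$ is $L$-Lipschitz in $\norm\cdot_2$, then $\Pr[f(U)\ge\E f+t]\le\exp(-mt^2/(48L^2))$ for $t\ge0$.
\end{lemma}

\subsection{Representations of the special unitary group}

We use standard facts from \cite{FH91}, with $m\ge4$. The irreducible representations $\pi_\lambda$ of $\SU(m)$ correspond to Young diagrams $\lambda$ with $n_a$ columns of height $a$, for $1\le a\le m-1$. We write $\chi_\lambda$ for the character, $d_\lambda$ for the dimension, and $\lambda=0$ for the trivial representation. Weyl's formula is
\begin{equation}\label{eq:weyl}
d_\lambda=\prod_{J}\frac1{\abs J}\sum_{a\in J}(1+n_a),
\end{equation}
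where $J$ runs over the intervals in $\{1,\dots,m-1\}$.

If the column heights are $a_1,a_2,\dots$, then $\pi_\lambda$ embeds in $\bigotimes_i\bigwedge^{a_i}\C^m$. Its unit highest weight vector $v$ satisfies
\begin{equation}\label{eq:minors}
\langle v,\pi_\lambda(Z)v\rangle=\prod_i\Delta_{a_i}(Z),
\end{equation}
where $\Delta_a$ is the leading principal $a\times a$ minor. The representation also embeds in the tensor product of the symmetric powers given by its rows.

The \emph{width} of $\lambda$ is its number of columns. The \emph{size} of a column of height $a$ is $\min\{a,m-a\}$. The \emph{level} of $\lambda$ is the sum of its column sizes.

\begin{lemma}\label{lem:rep}
The following hold.
\begin{enumerate}
\item Deleting columns does not increase $d_\lambda$. If the columns of $\lambda$ are split between diagrams $\mu$ and $\mu'$, then $d_\lambda\le d_\mu d_{\mu'}$.
\item A representation of level $\ell$ embeds in $(\C^m)^{\otimes s}\otimes(\overline{\C^m})^{\otimes(\ell-s)}$ for some $s$. The dimensions of the representations of level $\ell$ sum to at most $(2m)^\ell$.
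\item If $\lambda$ has level at least $L$, where $1\le L\le m/4$ is an integer, then $d_\lambda\ge(m/L)^L$.
\item For $x\ge2$, $\sum_{\lambda\ne0}d_\lambda^{-x}\le4m^{2-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \eqref{eq:weyl}. For item 2, replace $\bigwedge^a$ by the conjugate of $\bigwedge^{m-a}$ whenever $a>m/2$, and note that $(\ell+1)m^\ell\le(2m)^\ell$.

For item 3, sizes are at most $m/2$, so by deleting columns we may assume $L\le\ell\le m-L$. In the embedding of item 2, the highest weight is an integer vector whose positive entries sum to $s$ and whose negative entries sum to $-(\ell-s)$. It majorizes $(1^s,0^{m-\ell},(-1)^{\ell-s})$, so every permutation of the latter is a weight. Thus $d_\lambda\ge\binom m\ell\ge\binom mL\ge(m/L)^L$.

For item 4, the AM--GM inequality in \eqref{eq:weyl} gives $d_\lambda\ge\prod_a(1+n_a)^{w_a}$ with $w_a=\sum_{J\ni a}1/\abs J$. For each $k\le\min\{a,m-a\}$, exactly $k$ intervals of length $k$ contain $a$, so $w_a\ge\min\{a,m-a\}$. Hence $\sum_\lambda d_\lambda^{-2}\le\prod_{b\ge1}\zeta(2b)^2<4$, where $\zeta$ is the Riemann zeta function. Finally, $d_\lambda\ge m$ for $\lambda\ne0$.
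\end{proof}

\section{Upper Bounds}

In this section, we give protocols for the Tsallis relative entropy, for all regular functions of the Tsallis profile, and for the trace distance and the fidelity.

\subsection{The Tsallis relative entropy and its functions}

For $\alpha=1/2$, the next theorem is immediate from Lemma~\ref{lem:ip}, because $\sqrt\rho$ and $\sqrt\sigma$ are unit vectors. For other orders, $\norm{\rho^\alpha}_2\norm{\sigma^{1-\alpha}}_2$ can grow with the rank, so a truncation is needed.

\begin{theorem}[Protocol for the Tsallis relative entropy]\label{thm:tsallis}
For constant $\alpha\in(0,1)$ and any $\eps\in(0,1)$, a simultaneous protocol estimates $\Tsa(\rho\,\|\,\sigma)$ to within additive error $\eps$ with $O(\eps^{-1/\min\{\alpha,1-\alpha\}})$ bits, in every dimension.
\end{theorem}

\begin{proof}
It suffices to estimate $\tr(\rho^\alpha\sigma^{1-\alpha})$ to within $2\eps$. By symmetry, assume $\beta=\alpha-1/2\ge0$. Choose unit vectors $\phi_x$, $x\in\mathbb R$, with $\langle\phi_x,\phi_y\rangle=e^{-\beta\abs{x-y}}$. For $\beta>0$ one can take $\phi_x(z)=\sqrt{2\beta}\,e^{-\beta(z-x)}\mathbf 1_{z\ge x}$ in $L^2(\mathbb R)$.

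Define $L$ by $e^{-(1-\alpha)L}=\eps$. Summing over nonzero eigenvalues, the parties form the unit vectors
\[
\xi=\sum_a\sqrt{p_a}\,\proj{u_a}\otimes\phi_{\log p_a},\qquad
\zeta=\sum_b\sqrt{q_b}\,\proj{v_b}\otimes\phi_{L+\log q_b}.
\]
Then
\[
e^{\beta L}\langle\xi,\zeta\rangle=\sum_{a,b}\abs{V_{ab}}^2\sqrt{p_aq_b}\;e^{\beta L-\beta\abs{\log(p_a/q_b)-L}}.
\]
If $p_a/q_b\le e^L$, the summand equals $\abs{V_{ab}}^2p_a^\alpha q_b^{1-\alpha}$. Otherwise both of these numbers lie in $[0,\eps p_a\abs{V_{ab}}^2]$. So the sum is within $\eps$ of $\tr(\rho^\alpha\sigma^{1-\alpha})$. Lemma~\ref{lem:ip} with precision $\eps e^{-\beta L}=e^{-L/2}$ costs $O(e^L)=O(\eps^{-1/(1-\alpha)})$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main-dich}, item 1]
By Lemma~\ref{lem:ns}, we must estimate $\D(P,Q)$. Fix a small $\gamma>0$ and let $S=\lceil\gamma^{-1}\log(1/\gamma)\rceil$.

Round the nonzero $p_a$ and $q_b$ down to integer powers of $e^\gamma$. This removes mass at most $\gamma$ from each of $P$ and $Q$. Next delete the $Q$-mass where the likelihood ratio exceeds $e^{\gamma S}$, and the $P$-mass where it is below $e^{-\gamma S}$. This removes at most $\gamma$ more from each. Put the missing masses on two new points, one for each distribution, and merge outcomes with equal ratio. The result is the pair
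\begin{equation}\label{eq:binned}
\Bigl(x_{-S},\dots,x_S,\,1-\sum_sx_s,\,0\Bigr),\qquad\Bigl(y_{-S},\dots,y_S,\,0,\,1-\sum_sy_s\Bigr),\qquad y_s=e^{-\gamma s}x_s .
\end{equation}
Its $\D$-value is within $\eps/2$ of $\D(P,Q)$ if $\gamma$ is small enough in terms of $\D$ and $\eps$.

Let $\Pi_t$ and $\Pi_t'$ project onto the eigenvectors of $\rho$ and $\sigma$ with rounded eigenvalue $e^{\gamma t}$. Then
\[
x_s=\sum_te^{\gamma t}\tr(\Pi_t\Pi'_{t-s})=e^{\gamma s/2}\Bigl\langle\bigoplus_te^{\gamma t/2}\Pi_t,\ \bigoplus_te^{\gamma(t-s)/2}\Pi'_{t-s}\Bigr\rangle,
\]
and both vectors have norm at most $1$. By Lemma~\ref{lem:ip}, $\poly(1/\gamma)$ bits let the referee find, with probability at least $2/3$, two distributions within $\gamma$ of those in \eqref{eq:binned} in $\ell_1$. The referee outputs their $\D$-value.
\end{proof}

\subsection{The trace distance and the fidelity}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main-td}]
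It suffices to achieve error $O(\eps)$.

\step{Step 1: Reduce the dimension.}
Apply Lemma~\ref{lem:compress} with a shared $\Gamma$ and $\gamma=\eps^2$. Both measures change by $O(\eps)$, and the dimension becomes $M=O(r/\eps^4)$. Sending all entries to $O(\log(M/\eps))$ bits gives the simultaneous protocol.

\step{Step 2: Separate the scales.}
We want $\norm X_1$ for $X=\rho-\sigma$ or $X=\sqrt\rho\sqrt\sigma$. If $x_i$ are the singular values of $X$, then
\[
\norm X_1=\frac2\pi\int_0^\infty\Phi_s(X)\,ds,\qquad\Phi_s(X)=\sum_i\frac{x_i^2}{x_i^2+s^2}.
\]
Since $\Phi_s(X)\le\min\{M,4/s^2\}$, restricting to $s\in[\eps/M,1/\eps]$ costs $O(\eps)$.

\step{Step 3: Cap the eigenvalues at each scale.}
Obtain $\rho_s,\sigma_s$ by lowering all eigenvalues above $s/\eps$ to $s/\eps$, and define $X_s$ from them in the same way as $X$. The rank of $X-X_s$ is at most the number $N(s/\eps)$ of eigenvalues of $\rho$ and $\sigma$ above $s/\eps$. Interlacing of singular values gives $\abs{\Phi_s(X)-\Phi_s(X_s)}\le N(s/\eps)$. The total error is at most $\int_0^\infty N(s/\eps)\,ds=2\eps$.

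\step{Step 4: Reduce to quadratic forms.}
Let $R=\rho_s/s$ and $R'=\sigma_s/s$, which have norm at most $1/\eps$. In the two cases,
\begin{align*}
s\Phi_s(X_s)&=\tr\bigl((\rho_s-\sigma_s)Y\bigr),&Y&=(R-R')(I+B)^{-1},&B&=(R-R')^2,\\
s\Phi_s(X_s)&=\tr(\rho_sY),&Y&=\sqrt{R'}(I+B)^{-1}\sqrt{R'},&B&=\sqrt{R'}R\sqrt{R'}.
\end{align*}
Here $0\preceq B\preceq\eps^{-2}I$, $\norm Y\le1/\eps$, and $\tr\rho_s,\tr\sigma_s\le1$. Sample $\log s$ uniformly from its range. Let the owner of $\rho_s$ (or $\sigma_s$) sample an eigenvector $u$ with probability equal to its eigenvalue, taking $u=0$ with the remaining probability. By Hoeffding's inequality, it suffices to evaluate $\poly(\log M,1/\eps)$ numbers $\langle u,Yu\rangle$, each to within $\eps/\log(M/\eps)$.

\step{Step 5: Evaluate the quadratic forms.}
With $\theta=1/(1+\eps^{-2})$, we have $(I+B)^{-1}=\theta\sum_{k\ge0}(I-\theta(I+B))^k$, and $\poly(\log M,1/\eps)$ terms suffice. Applying $B$ to a vector takes $O(1)$ exchanges of an $M$-dimensional vector. The iterated map is a contraction, so rounding errors only add up, and $O(\log(M/\eps))$ bits per coordinate suffice. This is the interactive classical protocol.

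In the quantum protocol, each party can locally apply block-encodings of its own matrices among $\eps R$, $\eps R'$, and $\sqrt{\eps R'}$. Products, linear combinations, and matrix inversion \cite{GSLW19} give a block-encoding of $Y$ with normalization $\poly(1/\eps)$ from $\poly(\log M,1/\eps)$ uses of them. Repeating the Hadamard test then estimates $\langle u,Yu\rangle$. Each use moves $O(\log M)$ qubits.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section, we prove the lower bounds in Theorems~\ref{thm:main-td} and~\ref{thm:main-mult}. Both follow from the next theorem. Alice holds $A\in\SU(m)^j$, Bob holds $B\in\SU(m)^j$, and we write
\[
A\bullet B=A_1B_1A_2B_2\cdots A_jB_j .
\]

\begin{theorem}[Interleaved products]\label{thm:inter}
There is an absolute constant $C_0$ such that the following holds for all even $m\ge C_0$, all $j\ge2$, and all $0<t\le1/2$. There are distributions $\mathcal D_+,\mathcal D_-$ of $(A,B)$ such that, under $\mathcal D_\pm$, we have $\norm{A\bullet B\mp I}_2\le t\sqrt m$ except with probability at most $e^{-m^2}$. Moreover:
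\begin{enumerate}
\item[(a)] Every interactive classical protocol with $c\ge1$ bits has advantage at most $m(C_0c/m)^j$ between them.
\item[(b)] For $1/m\le\eta\le1/10$, every one-way protocol with at most $\eta^2m^2/C_0$ qubits has advantage at most $10m^{2-\delta j}$ between them, where
\[
\delta=\frac1{C_0}\min\Bigl\{\frac{\log(1/\eta)}{\log m},\frac1{\log(1/t)}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\subsection{The hard distributions}

Let $L=\lceil72m/t^3\rceil$. Let $\nu$ be the probability density on $\SU(m)$, with respect to Haar measure, that is proportional to
\[
\Bigl\lvert\det\frac{I+Z}2\Bigr\rvert^{2L}=\prod_{i=1}^m\Bigl(1-\frac{\abs{z_i-1}^2}4\Bigr)^{L},
\]
where $z_i$ are the eigenvalues of $Z$. This expression is at most $e^{-Lt^2m/4}$ when $\norm{Z-I}_2>t\sqrt m$. It is at least $e^{-Lt^2m/8}$ on the ball $\norm{Z-I}\le t/2$. By the volumetric covering bound, this ball has Haar measure at least $(1+4/t)^{-2m^2}\ge e^{-8m^2/t}$. Therefore
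\[
\Pr_{Z\sim\nu}\bigl[\norm{Z-I}_2>t\sqrt m\bigr]\le e^{8m^2/t-Lt^2m/8}\le e^{-m^2}.
\]
Since $m$ is even, $-I\in\SU(m)$. Let $\mathcal D_\pm$ have density $\nu(\pm A\bullet B)$ with respect to Haar measure on $\SU(m)^{2j}$. These distributions have the first property in Theorem~\ref{thm:inter}.

Both $\det(I+Z)$ and its conjugate are sums of characters of exterior powers. By Pieri's rule, for either sign,
\begin{equation}\label{eq:expand}
\nu(\pm Z)=1+\sum_{\lambda\ne0}\nu_\lambda\chi_\lambda(Z),\qquad\abs{\nu_\lambda}\le d_\lambda,
\end{equation}
where only diagrams of width at most $2L\le150m/t^3$ occur. The bound on $\nu_\lambda$ holds because $\nu$ is a probability density. We will compare each of $\mathcal D_\pm$ with Haar measure, using the expansion
\begin{equation}\label{eq:entries}
\chi_\lambda(A\bullet B)=\sum_{x,y\in[d_\lambda]^j}\ \prod_{i=1}^j\pi_\lambda(A_i)_{x_iy_i}\ \prod_{i=1}^j\pi_\lambda(B_i)_{y_ix_{i+1}},\qquad x_{j+1}=x_1 .
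\end{equation}
By Schur orthogonality, the products $\prod_i\pi_\lambda(A_i)_{x_iy_i}$ are orthogonal for distinct $(\lambda,x,y)$ and have squared norm $d_\lambda^{-j}$. The same holds for the products in $B$.

\subsection{Interactive communication lower bound}

\begin{proposition}\label{prop:hyper}
Let $\lambda$ have level $\ell\le m$, and let $h(U)=\tr(M\pi_\lambda(U))$ for some matrix $M$. Then $\norm h_{L^q}\le(Cq)^{\ell/2}\norm h_{L^2}$ for all $q\ge2$.
\end{proposition}

\begin{proof}
Let $T(X)=X^{\otimes s}\otimes\overline X^{\otimes(\ell-s)}$, and let $\iota$ be the isometric embedding from Lemma~\ref{lem:rep}. The formula $\pi_\lambda(U)=\iota^\dagger T(U)\iota$ extends $\pi_\lambda$ to $\mathrm U(m)$. Scalars act by phases, so $\abs h$ has the same law on both groups.

Let $X$ be an $m\times m$ Gaussian matrix divided by $\sqrt m$, with polar decomposition $X=UH$. Then $U$ is Haar-random and independent of $H$, and the law of $H$ is invariant under conjugation. By Schur's lemma, $\E\,\iota^\dagger T(H)\iota=\kappa I$ for a scalar $\kappa$.

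Similarly $\E\log H=\gamma I$, where $\gamma=\frac1m\E\log\abs{\det X}$. The variable $m^m\abs{\det X}^2$ is a product of Gamma variables of shapes $k=1,\dots,m$, whose logarithms have means at least $\log k-1$. Hence $\gamma\ge-1$. Since $\E\log T(H)=\ell\gamma I$, Jensen's inequality gives $\E\langle\xi,T(H)\xi\rangle\ge e^{\ell\gamma}$ for unit vectors $\xi$. Thus $\kappa\ge e^{-\ell}$.

Now consider the degree-$\ell$ polynomial
\[
\tilde h(X)=\kappa^{-1}\tr\bigl(M\iota^\dagger T(X)\iota\bigr)=\kappa^{-1}\tr\bigl(M\pi_\lambda(U)\,\iota^\dagger T(H)\iota\bigr).
\]
It satisfies $\E[\tilde h\mid U]=h(U)$. Schur orthogonality in $U$ gives
\[
\norm{\tilde h}_{L^2}^2\le\kappa^{-2}\,\E\norm X^{2\ell}\,\norm h_{L^2}^2\le C^\ell\norm h_{L^2}^2 .
\]
The last step uses $\ell\le m$ and the standard tail bound $\Pr[\norm X>C(1+u/\sqrt m)]\le2e^{-u^2}$ \cite[Section 4.4]{Ver18}. Finally, $\norm h_{L^q}\le\norm{\tilde h}_{L^q}\le q^{\ell/2}\norm{\tilde h}_{L^2}$ by Lemma~\ref{lem:gauss}.
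\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}(a)]
Put $\theta=m(C_0c/m)^j$. We may assume $\theta<1$, so $c\le m/4$. Let $\Pi_\lambda$ project onto the span of the functions $\prod_i\pi_\lambda(A_i)_{x_iy_i}$. By \eqref{eq:expand}, \eqref{eq:entries}, and the Cauchy--Schwarz inequality, the advantage between $\mathcal D_\pm$ and Haar measure is at most
\[
\sum_{\lambda\ne0}d_\lambda^{1-j}\sum_R\norm{\Pi_\lambda f_R}_{L^2}\norm{\Pi_\lambda g_R}_{L^2}.
\]

\step{Case 1: level $\ell\le c$.}
Bounds from $L^2$ to $L^q$ tensorize by Minkowski's inequality. So Proposition~\ref{prop:hyper} allows $\Lambda=(Cq)^{\ell j/2}$ in Lemma~\ref{lem:rect}. Take $q=2c/\ell$. By items 2 and 3 of Lemma~\ref{lem:rep}, level $\ell$ contributes at most
\[
(2m)^\ell\Bigl(\frac\ell m\Bigr)^{\ell j}\Bigl(\frac{2Cc}\ell\Bigr)^{\ell j}2^{\ell/2}\le\Bigl(3m\Bigl(\frac{2Cc}m\Bigr)^j\Bigr)^{\ell}\le\Bigl(\frac\theta8\Bigr)^\ell
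\]
when $C_0$ is large.

\step{Case 2: level $\ell>c$.}
Here $d_\lambda\ge(m/c)^c$. The $\Pi_\lambda$ are mutually orthogonal, so these levels together contribute at most $(c/m)^{c(j-1)}2^{c/2}\le(\theta/8)^c$.

\smallskip
The total is at most $\theta/2$ for each sign.
\end{proof}

\subsection{One-way communication lower bound}

\begin{proposition}[Character bound]\label{prop:char}
Let $m\ge C$, $1/m\le\eta\le1/10$, and $w\ge3$. Suppose $Z\in\SU(m)$ satisfies $\abs{\tr Z}\le\eta m$, and $\lambda$ has width at most $wm$. Then
\[
\frac{\abs{\chi_\lambda(Z)}}{d_\lambda}\le d_\lambda^{-\delta'},\qquad\delta'=\frac1C\min\Bigl\{\frac{\log(1/\eta)}{\log m},\frac1{\log w}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $Y=U^\dagger ZU$ with $U$ Haar-random. By Schur's lemma and \eqref{eq:minors},
\begin{equation}\label{eq:charminor}
\frac{\chi_\lambda(Z)}{d_\lambda}=\E\prod_i\Delta_{a_i}(Y).
\end{equation}
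Order the columns so that their sizes satisfy $b_1\ge b_2\ge\cdots$, and put $b_i=0$ beyond the width.

\step{Step 1: Bound one minor.}
Complementary principal minors of a unitary have equal modulus. So if a column of height $a$ has size $b$, then $\abs{\Delta_a(Y)}$ and $\abs{\Delta_b(Y)}$ have the same law. Let $Y_b$ be the leading $b\times b$ block and $S=\norm{Y_b}_2/\sqrt b$. The AM--GM inequality gives $\abs{\Delta_b(Y)}\le S^b$. We have
\[
\E\abs{Y_{11}}^2=\frac{\abs{\tr Z}^2+m}{m(m+1)}\le\eta^2+\frac1m,\qquad
\E S^2=\E\abs{Y_{11}}^2+\frac{b-1}{m-1}\bigl(1-\E\abs{Y_{11}}^2\bigr)\le\eta^2+\frac bm .
\]
The function $S$ is $(2/\sqrt b)$-Lipschitz in $U$. By Lemma~\ref{lem:conc}, $\norm{(S-\E S)_+}_{L^{pb}}\le C_1\sqrt{p/m}$ for all $p\ge1$, with an absolute constant $C_1\ge1$. Hence
\begin{equation}\label{eq:oneminor}
\norm{\Delta_a(Y)}_{L^p}\le\Bigl(\eta+\sqrt{b/m}+C_1\sqrt{p/m}\Bigr)^b .
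\end{equation}

\step{Step 2: Combine the minors.}
Let $\theta=1/(200C_1^2)$, and let $k$ be the power of two in $(\theta m/2,\theta m]$. In \eqref{eq:charminor}, bound the minors with $i>k$ by $1$. Apply H\"older's inequality to the rest with exponents $p_i=2\sqrt{ik}$, which satisfy $\sum_{i\le k}1/p_i\le1$.

Put $y_i=\max\{b_i,i\}/m$ and $x_i=\max\{\eta,y_i\}$. For column $i$, the base in \eqref{eq:oneminor} is at most $0.1+\sqrt{1/2}+0.1<0.91$. It is also at most $Cx_i^{1/4}$. Together these bound it by $(x_i/e)^{1/C}$ for a larger $C$. So
\[
\frac{\abs{\chi_\lambda(Z)}}{d_\lambda}\le e^{-\Sigma/C},\qquad\Sigma=\sum_{i\le k}b_i\log\frac e{x_i}.
\]
Let $\tau_i=b_i\log(e/y_i)$. Since $\eta$ and $y_i$ lie in $[1/m,1]$,
\begin{equation}\label{eq:gain}
\Sigma\ge\frac{\log(1/\eta)}{\log m}\sum_{i\le k}\tau_i\qquad\text{and}\qquad\Sigma\ge\sum_{i\le k}b_i .
\end{equation}

\step{Step 3: Bound the dimension.}
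Consider a diagram $\mu$ with at most $N$ columns, each of size at most $b\le m/2$. Split off the columns of height above $m/2$ and pass to the dual of that part. Each of the two parts then has at most $b$ rows and at most $N$ columns. The embeddings into exterior powers and into symmetric powers give
\[
\log d_\mu\le2b\min\Bigl\{N\log\frac{em}b,\ \log\binom{m+N}N\Bigr\}.
\]
This is at most $2bN\log(2em/\max\{b,N\})$ if $N\le m$. It is at most $2bm\log(e(1+w))$ if $N\le wm$.

Split the columns of $\lambda$ into the groups $\{1\}$, $(N,2N]$ for $N=1,2,4,\dots,k/2$, and $(k,\infty)$. By item 1 of Lemma~\ref{lem:rep},
\[
\log d_\lambda\le4\tau_1+\sum_N4N\tau_N+2b_km\log(e(1+w)).
\]
The expression $b\log(em/\max\{b,i\})$ is nondecreasing in $b\le m$ and nonincreasing in $i$. So $\tau_i$ is nonincreasing, and $\sum_NN\tau_N\le2\sum_{i\le k}\tau_i$. Also $b_km\le(2/\theta)\sum_{i\le k}b_i$. By \eqref{eq:gain},
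\[
\log d_\lambda\le C\Bigl(\frac{\log m}{\log(1/\eta)}+\log w\Bigr)\Sigma,
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}(b)]
Let the message have $c$ qubits. Let $\varrho_A$ be the joint state of the message and Bob's share of the entanglement. The marginal $\varrho_0$ of Bob's share does not depend on $A$. Every state on $\C^n\otimes\mathcal H$ is at most $nI$ tensored with its second marginal, so $\varrho_A\preceq4^c\omega$ for the state $\omega=2^{-c}I\otimes\varrho_0$. Put $\tau=(\omega+\E\varrho_A)/2$ and
\[
\mathcal K(A,A')=\tr\bigl(\varrho_A\tau^{-1/2}\varrho_{A'}\tau^{-1/2}\bigr),
\]
with inverses taken on the support. Throughout, $A,A',B$ are independent and Haar-random. Then $0\le\mathcal K\le2\cdot4^c$ and $\E\mathcal K\le2$.

The advantage $\beta$ between $\mathcal D_\pm$ and Haar measure is at most $\E_B\norm{X_B}_1$, where
\[
X_B=\E_A\bigl[(\nu(\pm A\bullet B)-1)\varrho_A\bigr].
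\]
H\"older's inequality gives $\norm{X_B}_1\le\norm{\tau^{-1/4}X_B\tau^{-1/4}}_2$. We square and average over $B$, using \eqref{eq:expand} and \eqref{eq:entries}:
\[
\beta^2\le\sum_{\lambda\ne0}\abs{\nu_\lambda}^2\ \E\Bigl[\mathcal K(A,A')\prod_{i=1}^j\frac{\abs{\chi_\lambda(Z_i)}}{d_\lambda}\Bigr],\qquad Z_i=A_i(A_i')^\dagger .
\]
The $Z_i$ are independent and Haar-random. Let $\mathcal G$ be the event that $\abs{\tr Z_i}\le\eta m$ for all $i$.

On $\mathcal G$, Proposition~\ref{prop:char} with $w=150/t^3$ bounds the product by $d_\lambda^{-2\delta j}$, provided $C_0$ is large. So $\mathcal G$ contributes at most $2d_\lambda^{-2\delta j}$ to the expectation.

The real and imaginary parts of the trace are $\sqrt m$-Lipschitz with mean zero. By Lemma~\ref{lem:conc}, $\Pr[\mathcal G^c]\le4je^{-\eta^2m^2/96}$. Since $\E\abs{\chi_\lambda(Z_i)}^2=1$, the Cauchy--Schwarz inequality bounds the contribution of $\mathcal G^c$ by
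\[
2\cdot4^c\,\Pr[\mathcal G^c]^{1/2}\,d_\lambda^{-j}\le4\sqrt j\,d_\lambda^{-j}\le4d_\lambda^{-j/2},
\]
where we used $c\le\eta^2m^2/C_0$.

We have $\delta\le1/4$. We may assume $\delta j\ge2$, since otherwise the claim is trivial. Item 4 of Lemma~\ref{lem:rep} gives $\beta^2\le6\sum_{\lambda\ne0}d_\lambda^{2-2\delta j}\le24m^{4-2\delta j}$. Adding the bounds on $\beta$ for the two signs completes the proof.
\end{proof}

\subsection{Additive estimation of the trace distance and the fidelity}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main-td}]
Let $j$ be the largest even integer at most $\min\{1/(2\sqrt\eps),\log r\}$. Let $m$ be the largest even integer at most $r/j$, and put $n=jm$ and $t=1/(4j)$. By the choice of $\eps_0$ and $r_0$, we may assume that $j$ and $m$ exceed any given constant.

With indices modulo $j$, Alice forms $U=\sum_i\proj i\otimes A_i^\dagger$ and Bob forms $V=\sum_i\lvert i\rangle\langle i+1\rvert\otimes B_i$. Their states are
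\[
\rho=\frac1{2n}\begin{pmatrix}I&U^\dagger\\U&I\end{pmatrix},\qquad
\sigma=\frac1{2n}\begin{pmatrix}I&V^\dagger\\V&I\end{pmatrix}.
\]
These are the normalized projections onto the graphs of $U$ and $V$, so they have rank $n\le r$. With $W=U^\dagger V$,
\[
\dtr(\rho,\sigma)=\frac{\norm{I-W}_1}{2n},\qquad\F(\rho,\sigma)=\frac{\norm{I+W}_1}{2n}.
\]
Conjugation by a block-diagonal unitary turns $W$ into the cyclic block shift whose last block is $Z=A\bullet B$ and whose other nonzero blocks are $I$. Since $j$ is even, $W$ is conjugate to $-W$. So the two measures are equal.

For $Z=\pm I$, the eigenvalues of $W$ are the $j$-th roots of $\pm1$, each with multiplicity $m$. The value of the measures is then
\[
\frac1j\sum_{a=0}^{j-1}\sin\frac{\pi a}j=\frac1j\cot\frac\pi{2j}
\qquad\text{or}\qquad
\frac1j\sum_{a=0}^{j-1}\sin\frac{\pi(a+1/2)}j=\frac1j\csc\frac\pi{2j},
\]
respectively. These differ by $\frac1j\tan\frac\pi{4j}\ge\frac\pi{4j^2}$. If $\norm{Z\mp I}_2\le t\sqrt m$, the value moves by at most $\norm{Z\mp I}_1/(2n)\le1/(8j^2)$. A gap larger than $1/(2j^2)\ge2\eps$ remains. So an estimation protocol has advantage at least $1/3-2e^{-m^2}\ge1/4$ between $\mathcal D_+$ and $\mathcal D_-$.

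For interactive protocols, Theorem~\ref{thm:inter}(a) gives a cost of $\Omega(m^{1-1/j})$. For one-way protocols, take $\eta=\min\{1/10,m^{-3C_0/j}\}$. Once $j\ge3C_0\log(4j)$, we have $\eta\ge1/m$ and $\delta j\ge3$. Theorem~\ref{thm:inter}(b) then gives a cost of $\Omega(m^{2-6C_0/j})$. Finally, $m=\Omega(r/\log r)$ and $1/j\le4\sqrt\eps+2/\log r$.
\end{proof}

\subsection{Application: Multiplicative approximation and data streams}

\begin{lemma}\label{lem:jacobi}
Let $p_+,p_-$ be monic real-rooted polynomials of degree $N\ge3$ whose difference is a nonzero constant. They are the characteristic polynomials of real symmetric matrices $J_+,J_-$ that are supported on the diagonal and the edges of an $N$-cycle, and that differ only in the sign of one edge.
\end{lemma}

\begin{proof}
Let $g=p_+'/N=p_-'/N$. Its roots $\mu_1,\dots,\mu_{N-1}$ are real. They are simple, because by real-rootedness a multiple root of $g$ would be a root of both $p_+$ and $p_-$. Write
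\[
\frac{p_\pm(x)}{g(x)}=x-b-\sum_i\frac{w_i^\pm}{x-\mu_i},\qquad w_i^\pm=-\frac{p_\pm(\mu_i)}{g'(\mu_i)} .
\]
Real-rooted polynomials satisfy $pp''\le(p')^2$, so $w_i^\pm\ge0$. Define vectors $u,v$ by $u_i\pm v_i=\sqrt{w_i^\pm}$, and let $T=\operatorname{diag}(\mu_i)$. By the Schur complement formula,
\[
J_\pm=\begin{pmatrix}T&u\pm v\\(u\pm v)^{\mathsf T}&b\end{pmatrix}
\]
has characteristic polynomial $p_\pm$.

Now $u_iv_i=(w_i^+-w_i^-)/4$ is a nonzero constant divided by $g'(\mu_i)$. So $u$ is a cyclic vector for $T$. Also $\langle v,T^ku\rangle=0$ for $k\le N-3$, because $\sum_i\mu_i^k/g'(\mu_i)=0$. In the Gram--Schmidt basis of $u,Tu,\dots,T^{N-2}u$, the matrix $T$ is tridiagonal, $u$ is a multiple of the first basis vector, and $v$ is a multiple of the last.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main-mult}]
Let $n=\lfloor d/2\rfloor$. For Hermitian $n\times n$ matrices $H,H'$ of norm at most $n^5$, the states
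\[
\frac{I+n^{-5}(H\oplus-H)}{2n}\qquad\text{and}\qquad\frac{I-n^{-5}(H'\oplus-H')}{2n}
\]
have trace distance $\norm{H+H'}_1/(2n^6)$. So the given protocol approximates $\norm{H+H'}_1$ within a factor $K$. A party whose matrix has larger norm uses the maximally mixed state.

For a large constant $C'$, set
\[
j=\lceil C'\log^2n\rceil,\qquad S=\lceil25K^2j^4\rceil,\qquad h=\frac1{4j^2S},\qquad t=n^{-6}.
\]
Let $m$ be the largest even integer with $2(j+S)m\le n$. If $m$ is below a constant, the theorem only asserts that some communication is needed, which is clear. Otherwise $m=\Omega(n/(K^2\log^8n))$. We let the protocol accept when its output is at least $4Kjm$.

\step{Step 1: Construct a chain of spectra.}
Let $q_0(y)=T_{j-1}(2y-1)$, where $T_{j-1}$ is the Chebyshev polynomial, and define
\[
q_{s+1}(y)=\frac{yq_s(y)-hq_s(h)}{y-h}=q_s(y)+h\,\frac{q_s(y)-q_s(h)}{y-h}.
\]
All $q_s$ have degree $j-1$ and the same leading coefficient. In the supremum norm on $[0,1]$, Markov's inequality gives $\norm{q_{s+1}-q_s}_\infty\le2j^2h\norm{q_s}_\infty$. Hence $\norm{q_s-q_0}_\infty\le e^{1/2}-1<2/3$ for $s\le S$.

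Since $q_0$ alternates between $\pm1$ at $j$ points, $q_s$ has $j-1$ roots in $(0,1)$. Also $\abs{q_0(h)}\ge1-2j^2h>2/3$, so $q_s(h)\ne0$. After normalization, the polynomials
\begin{equation}\label{eq:pair}
x^2q_s(x^2)\qquad\text{and}\qquad(x^2-h)q_{s+1}(x^2)
\end{equation}
therefore satisfy the hypotheses of Lemma~\ref{lem:jacobi} with $N=2j$, for every $s<S$.

Let $M_s$ be the $n\times n$ diagonal matrix with the following entries: each of the $2j-2$ roots of $q_s(x^2)$ repeated $m$ times, each of $\pm\sqrt h$ repeated $sm$ times, and zeros. Then
\begin{equation}\label{eq:ends}
\norm{M_0}_1\le2jm,\qquad\norm{M_S}_1\ge2Sm\sqrt h\ge5Kjm .
\end{equation}

\step{Step 2: Make the protocol depend only on the spectrum of the sum.}
Using shared randomness, replace the input $(H,H')$ by
\[
(OHO^\dagger+G+E,\ OH'O^\dagger-G).
\]
Here $O$ is a Haar-random unitary. The matrices $G$ and $E$ are Hermitian, with independent centered Gaussian coordinates in an orthonormal basis, of standard deviations $n^3$ and $n^{-3}$. Let $\phi(M)$ be the acceptance probability of the new protocol on input $(M,0)$. It depends only on the spectrum of $M$.

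Shifting a spherical Gaussian of standard deviation $\varsigma$ by a vector of length $x$ changes it by at most $x/\varsigma$ in total variation. Shifting $G$ by $OH'O^\dagger$, and separately shifting $E$, we obtain
\begin{equation}\label{eq:shift}
\bigl\lvert\Pr[\text{accept }(H,H')]-\phi(H+H')\bigr\rvert\le n^{-3}\norm{H'}_2,\qquad\abs{\phi(M)-\phi(M')}\le n^3\norm{M-M'}_2 .
\end{equation}
With probability $1-o(1)$, we have $\norm E_1\le1$ and $\norm G\le n^5/2$. So \eqref{eq:ends} gives $\phi(M_S)-\phi(M_0)\ge1/4$.

\step{Step 3: Embed an interleaved product in each link.}
Fix $s<S$, and take $J_\pm$ for the pair \eqref{eq:pair}. They have norm at most $1$. There is one diagonal matrix $M'$ such that $M_s$ and $M_{s+1}$ are unitarily equivalent to $(J_+\otimes I_m)\oplus M'$ and $(J_-\otimes I_m)\oplus M'$.

Number the vertices of the cycle so that the edge that changes sign is $(2j,1)$. In $J_+\otimes I_m$, multiply the blocks $(1,2),(2,3),\dots,(2j,1)$ by $A_1,B_1,\dots,A_j,B_j$, and multiply the opposite blocks by the adjoints. Bob's matrix $H'$ consists of the blocks involving $B$. Alice's matrix $H$ consists of the remaining blocks and $M'$.

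Conjugation by a block-diagonal unitary removes all these unitaries except for a factor $A\bullet B$ on the last edge. So under $\mathcal D_+$, the sum $H+H'$ is within $2t\sqrt m$ in $\norm\cdot_2$ of a conjugate of $M_s$. Under $\mathcal D_-$, the same holds with $M_{s+1}$. The exceptional probability is at most $e^{8m^2/t-Lt^2m/8}\le e^{-m^2/t}\le n^{-2}$, by the construction of $\mathcal D_\pm$. By \eqref{eq:shift}, the resulting protocol has advantage at least $\abs{\phi(M_{s+1})-\phi(M_s)}-O(n^{-2})$.

Suppose that the protocol is interactive with at most $m/(2C_0)$ bits, or one-way with at most $m^2/(100C_0)$ qubits. For large $C'$, Theorem~\ref{thm:inter} bounds the advantage by $n^{-2}$. In the one-way case, take $\eta=1/10$, so that $\delta\ge1/(6C_0\log n)$. Summing over $s<S\le n$ gives $\phi(M_S)-\phi(M_0)=O(1/n)$, a contradiction.
\end{proof}

\begin{corollary}[Trace norm in a data stream]\label{cor:stream}
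Suppose that a one-pass algorithm reads additive integer updates of magnitude $\poly(d)$ to the entries of a $d\times d$ matrix, and outputs a factor-$K$ approximation of its trace norm with probability at least $2/3$. Then it uses $\Omega(d^2/(K^4\log^{16}d))$ bits of memory.
\end{corollary}

\begin{proof}
After Step 2 above, each party rounds the real and imaginary parts of its entries to multiples of $n^{-3}$. This changes the trace norm of the sum by $o(1)$, which \eqref{eq:ends} tolerates. Each party then passes to the real $2n\times2n$ form of its matrix, which doubles the trace norm, and multiplies by $n^3$. Alice streams her entries and sends the memory contents to Bob, who streams his. The one-way argument above applies to this protocol.
\end{proof}

\section{Hardness Outside the Tsallis Family}

In this section, we prove the following theorem. Together with Lemma~\ref{lem:ns}, it gives item 2 of Theorem~\ref{thm:main-dich}.

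\begin{theorem}\label{thm:nslb}
Let $\D$ be a regular measure. Suppose that states $\rho,\sigma$ on $\C^d$ and their Nussbaum--Szko{\l}a distributions satisfy $\Delta=\abs{\D(\rho,\sigma)-\D(P,Q)}>0$. Then every interactive classical protocol that estimates $\D$ to within additive error $\Delta/4$, on states of rank at most $r$ and dimension $O(r)$, uses $\Omega(r^{1/4})$ bits. The implied constants depend on $\D,\rho,\sigma$.
\end{theorem}

\subsection{The hard distributions}

Choose $\gamma\in(0,1)$ so that moving each argument by at most $4\gamma$ changes $\D$ by at most $\Delta/20$. For large $r$, let
\[
n=\lfloor r/(2d)\rfloor,\qquad n_0=\lceil\gamma n\rceil,\qquad N=n+n_0 .
\]
For a $d\times d$ matrix $k$ that is unitary or zero, fix orthonormal families $(x_a)$ and $(y_b)$ in $\C^{2d}$ with $\langle x_a,y_b\rangle=k_{ab}$. Put $\rho_k=\sum_ap_a\proj{x_a}$ and $\sigma_k=\sum_bq_b\proj{y_b}$. Given matrices $k_1,\dots,k_N$, one for each of $N$ \emph{slots}, consider the pair
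\begin{equation}\label{eq:slots}
\frac1N\bigoplus_{s=1}^N\rho_{k_s},\qquad\frac1N\bigoplus_{s=1}^N\sigma_{k_s}.
\end{equation}
The inputs $\rho',\sigma'$ are its compressions under Lemma~\ref{lem:compress}, by a Gaussian matrix $\Gamma$ with $M=O(dN/\gamma^2)$ rows. The parties are not told $\Gamma$. Both inputs have rank at most $dN\le r$.

Let $g_{a,s}$ and $h_{b,s}$ be the images under $\Gamma$ of $x_a$ and $y_b$ in slot $s$. The $g_{a,s}$ are independent standard Gaussian vectors in $\C^M$, and so are the $h_{b,s}$. Different slots are independent, and the cross-covariance in slot $s$ is given by $k_s$. Write $G_a=(g_{a,1},\dots,g_{a,N})$ and $H_b=(h_{b,1},\dots,h_{b,N})$. Then
\begin{equation}\label{eq:inputs}
\rho'\propto\sum_ap_aG_aG_a^\dagger,\qquad\sigma'\propto\sum_bq_bH_bH_b^\dagger .
\end{equation}

The matrix $(\abs{V_{ab}}^2)$ is doubly stochastic. By Birkhoff's theorem, it is the mean of a random permutation matrix. For $0\le i\le n$, define the input distribution $\mathcal H_i$ as follows.
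\begin{itemize}
\item For $s\le i$, the $k_s$ are independent copies of this random permutation matrix.
\item For $i<s\le n$, we take $k_s=V$.
\item For $s>n$, we take $k_s=0$. We call these $n_0$ slots \emph{idle}.
\end{itemize}

\begin{proposition}\label{prop:ends}
For large $r$, a protocol as in Theorem~\ref{thm:nslb} has advantage at least $0.3$ between $\mathcal H_0$ and $\mathcal H_n$.
\end{proposition}

\begin{proof}
Removing the idle slots from \eqref{eq:slots} and renormalizing moves each state by $2n_0/N\le4\gamma$. Under $\mathcal H_0$, what remains is isometric to $(\rho\otimes I_n/n,\sigma\otimes I_n/n)$, whose value is $\D(\rho,\sigma)$.

Under $\mathcal H_n$, let $\pi_s$ be the permutation in slot $s$. What remains is isometric to the classical pair with masses $p_a/n$ and $q_{\pi_s(a)}/n$ at the point $(s,a)$. Merging the points with the same $(a,\pi_s(a))$ gives the pair $(p_a\hat w_{ab},q_b\hat w_{ab})$, where $\hat w=\frac1n\sum_{s\le n}k_s$. By the law of large numbers, this pair is within $\gamma$ of $(P,Q)$ with probability at least $0.99$.

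Together with Lemma~\ref{lem:compress}, this shows that with probability at least $0.98$, the value $\D(\rho',\sigma')$ is within $3\Delta/20$ of $\D(\rho,\sigma)$ under $\mathcal H_0$, and of $\D(P,Q)$ under $\mathcal H_n$. Since $3/20+1/4<1/2$, thresholding the estimate at the midpoint is correct with probability at least $0.65$ in each case.
\end{proof}

\subsection{Replacing one slot}

By \eqref{eq:inputs}, Alice's input is unchanged when the columns of each $G_a$ are mixed by a unitary. So she cannot tell any one slot from the idle ones. The next proposition quantifies this. We use the decomposition of Gaussian $L^2$ into Wiener chaoses \cite[Chapters 2--4]{Jan97}.

\begin{proposition}\label{prop:hide}
Let $f$ be an $L^2$ function of $d$ independent Gaussian matrices of size $M\times(n_0+1)$. Suppose $f$ is invariant under multiplying each matrix on the right by its own unitary. Let $f_D$ be its chaos component of degree $D$, and let $\mathsf E$ be the conditional expectation given the $d$ first columns. Then $f_D=0$ for odd $D$, and
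\[
\norm{\mathsf Ef_{2\ell}}_{L^2}^2\le\binom{n_0+\ell}\ell^{-1}\norm{f_{2\ell}}_{L^2}^2 .
\]
\end{proposition}

\begin{proof}
Each chaos splits orthogonally according to the degree $\ell_a$ in the entries of the $a$-th matrix and the degree $\ell_a'$ in their conjugates. Both $\mathsf E$ and the unitaries preserve these pieces. Invariance under phases forces $\ell_a=\ell_a'$, which gives the first claim.

Identify the chaos with symmetric tensors. A piece with $\ell_a=\ell_a'$ is then a subspace of
\[
\mathcal R\otimes\bigotimes_a\Bigl((\C^{n_0+1})^{\otimes\ell_a}\otimes(\overline{\C^{n_0+1}})^{\otimes\ell_a}\Bigr),
\]
where $\mathcal R$ carries the row indices. Averaging over the unitaries $(O_a)$ acts as $I\otimes\Pi$ for an orthogonal projection $\Pi$. The map $\mathsf E$ acts as $I\otimes\proj e$, where $e$ is the tensor product of first basis vectors. So on invariant tensors, $\mathsf E$ multiplies the squared norm by at most
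\[
\langle e,\Pi e\rangle=\prod_a\E\abs{(O_a)_{11}}^{2\ell_a}=\prod_a\binom{n_0+\ell_a}{\ell_a}^{-1}\le\binom{n_0+\ell}\ell^{-1},\qquad\ell=\sum_a\ell_a .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:onestep}
If $c\ge2$ and $6c^2\le n_0$, then every interactive classical protocol with $c$ bits has advantage at most $Cc^4/n_0^2$ between $\mathcal H_{i-1}$ and $\mathcal H_i$.
\end{proposition}

\begin{proof}
Fix the randomness of the protocol. Condition on all vectors outside slot $i$ and the idle slots; they have the same law under both distributions. The rectangle indicators $f_R$ and $g_R$ become functions of the remaining $n_0+1$ columns of the matrices $G_a$ and $H_b$. We list slot $i$ first. By \eqref{eq:inputs}, both functions satisfy the hypothesis of Proposition~\ref{prop:hide}.

Write $\E_k$ for the expectation when $k_i=k$. The idle columns are independent of everything else, and chaoses of different degrees in jointly Gaussian variables are orthogonal. Hence
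\[
\E_k[f_Rg_R]=\sum_{\ell\ge0}\E_k\bigl[(\mathsf Ef_{R,2\ell})(\mathsf Eg_{R,2\ell})\bigr].
\]

The term $\ell=0$ does not depend on $k$. For $\ell=1$, phase invariance gives
\[
\mathsf Ef_{R,2}=\sum_a\bigl(g_{a,i}^\dagger F_ag_{a,i}-\tr F_a\bigr),\qquad
\mathsf Eg_{R,2}=\sum_b\bigl(h_{b,i}^\dagger F_b'h_{b,i}-\tr F_b'\bigr)
\]
for matrices $F_a,F_b'$ that do not depend on $k$. By Wick's formula, this term equals $\sum_{a,b}\abs{k_{ab}}^2\tr(F_aF_b')$. The mean of $\abs{k_{ab}}^2$ is $\abs{V_{ab}}^2$ under both $\mathcal H_{i-1}$ and $\mathcal H_i$, so this term cancels as well.

By the Cauchy--Schwarz inequality and Proposition~\ref{prop:hide}, the advantage is therefore at most
\[
2\sum_{\ell\ge2}\binom{n_0+\ell}\ell^{-1}\sum_R\norm{f_{R,2\ell}}_{L^2}\norm{g_{R,2\ell}}_{L^2}.
\]
For $2\le\ell\le c$, apply Lemmas~\ref{lem:rect} and~\ref{lem:gauss} with $q=2c/\ell$. The $\ell$-th summand is at most
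\[
\Bigl(\frac\ell{n_0}\Bigr)^\ell\Bigl(\frac{2c}\ell\Bigr)^{2\ell}2^{\ell/2}\le\Bigl(\frac{3c^2}{n_0}\Bigr)^\ell .
\]
By orthogonality and Lemma~\ref{lem:rect}, the summands with $\ell>c$ total at most $(c/n_0)^c2^{c/2}\le2c^2/n_0^2$. Summing the geometric series gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nslb}]
Let $c\ge2$ bound the cost, including one bit to announce the result of the threshold test. If $6c^2>n_0$, then $c=\Omega(\sqrt r)$. Otherwise, Propositions~\ref{prop:ends} and~\ref{prop:onestep} give
\[
0.3\le\frac{Cnc^4}{n_0^2}\le\frac{Cc^4}{\gamma^2n}.
\]
Since $n=\Theta(r)$, it follows that $c=\Omega(r^{1/4})$.
\end{proof}

\end{document}
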